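# Exponential sums of asymptotically minimal length for sinc functions in two and three variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast sinc transform is based on an approximation of the sinc function by an exponential sum. We study the least number of terms of such a sum for the sinc function of a bounded set $\Omega\subset\mathbb R^d$ whose boundary has measure zero. The approximation is uniform on an origin-symmetric convex body $K$. The bandwidth $N$ tends to infinity, and the accuracy satisfies $\varepsilon=o(N^{-d/2})$ and $\log(1/\varepsilon)=o(N)$. For $d\le3$ and complex frequencies, we show that the least number of terms is asymptotically equal to the Shannon number $2^{-d}|K|\,|\Omega|\,N^d$, for every such $K$. Thus exponentials are asymptotically as efficient as the best separated expansion of the kernel. With real frequencies and arbitrary complex coefficients, in any dimension, the Shannon number is attained if and only if $K$ tiles space by translations.

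*Key words*: exponential sums, sinc function, quadrature for bandlimited functions, Shannon number, complex frequencies, translational tiles, fast sinc transform.

AMS *Subject Classifications*: 65D32, 65T50, 41A63, 52C22.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded measurable set with volume $|\Omega|>0$ and $|\partial\Omega|=0$. Its *sinc function* with *bandwidth* $N$ is
$$F_N(x):=\frac1{|\Omega|}\int_\Omega \mathrm e^{-2\pi\mathrm iN\,t\cdot x}\,\mathrm dt .$$
For $\Omega=[-\frac12,\frac12]$ this is $\sin(\pi Nx)/(\pi Nx)$. Further, let $D\subset\mathbb R^d$ be a convex body with $D=-D$, and put $K:=D-D=2D$. For points $a_k,b_\ell\in D$ and coefficients $c_k\in\mathbb C$, the *discrete sinc transform* consists of the values
$$h(b_\ell)=\sum_{k=1}^{L_1}c_k\,F_N(b_\ell-a_k),\qquad \ell=1,\dots,L_2. \tag{1.1}$$
The fast algorithms in [9, 11] replace $F_N$ by an *exponential sum* with
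$$\max_{x\in K}\Big|F_N(x)-\sum_{j=1}^n w_j\,\mathrm e^{-2\pi\mathrm i\,\zeta_j\cdot x}\Big|\le\varepsilon . \tag{1.2}$$
Then (1.1) is evaluated by nonuniform fast Fourier transforms with nonequispaced spatial and frequency data (NNFFT).

We ask how small $n$ can be. By $n_{\mathbb R}(N,\varepsilon)$ and $n_{\mathbb C}(N,\varepsilon)$ we denote the least $n$ for which (1.2) holds with frequencies $\zeta_j\in\mathbb R^d$ and $\zeta_j\in\mathbb C^d$, respectively. In both cases the coefficients $w_j\in\mathbb C$ are arbitrary. Throughout, $\Omega$ and $D$ are fixed, $N\to\infty$, and the accuracy $\varepsilon=\varepsilon_N$ satisfies
$$\varepsilon=o(N^{-d/2}),\qquad \log(1/\varepsilon)=o(N). \tag{1.3}$$
This includes $\varepsilon=N^{-p}$ for $p>d/2$ and $\varepsilon=\exp(-N^\alpha)$ for $0<\alpha<1$. The natural unit for $n$ is the *Shannon number*
$$S:=|D|\,|\Omega|\,N^d=2^{-d}|K|\,|\Omega|\,N^d .$$

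For $d=1$ and $\Omega=D=[-\frac12,\frac12]$ we have $S=N$. Here Kircheis, Potts and Tasche [11] obtain explicit sums with $n\approx4N$ by Clenshaw–Curtis quadrature, and the generalized Gaussian quadratures of [2, 20] use about $N$ nodes. For $d\ge2$ one meets a geometric obstacle. A lattice of frequencies avoids aliasing only if its dual lattice yields a packing of $D$ (see [17]). This leads to $n\approx S/\delta(D)$, where $\delta(D)$ is the lattice packing density. The factor $1/\delta(D)$ is about $1.10$ for the disk and $1.35$ for the three-dimensional ball. The ball is the setting of the sparse cardinal sine decomposition [1].

Recent results show that such losses are not peculiar to lattices. Balls carry no Riesz basis of exponentials [16]. Positive polynomial cubature on a centrally symmetric convex body in $\mathbb R^3$ exceeds the dimension bound by a fixed factor [10]. Several redundancy constants of exponential sampling on a convex body equal one exactly when the body tiles [18].

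In this paper we show that in two and three dimensions the obstacle disappears when the frequencies leave the real space. Our main result, Theorem 4.3, states that under (1.3)
$$n_{\mathbb C}(N,\varepsilon)=(1+o(1))\,S\qquad\text{for } d\le3 \text{ and every } D .$$
For any fixed $\eta>0$, the length $(1+\eta)S$ is reached with imaginary parts of size $\mathcal O(\log(1/\varepsilon))$. We know of no earlier construction that reaches $S$ for a convex body which is not a tile. In Theorem 5.2 we prove that, under (1.3) and for every $d$,
$$\liminf_{N\to\infty}\frac{n_{\mathbb R}(N,\varepsilon)}S=1\quad\Longleftrightarrow\quad D\text{ tiles }\mathbb R^d\text{ by translations}.$$
This second statement is of the same type as those in [18]. Its point is that the coefficients obey no sign or size condition and that the frequencies may cluster. Hence, for the disk and the ball, complex frequencies are both necessary and sufficient to reach $S$.

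Our construction uses sums whose terms diverge while their total converges. This is the idea of border rank, which goes back to approximate bilinear algorithms [3]. The closest algebraic results that we know are the bounds for monomials in [13, 4] and Flavi's theorem [7] that powers of a ternary quadratic form have the smallest border rank allowed by their catalecticant matrices. We glue local solutions by convex weights, as in Viro's patchworking [19] and in Draisma's work on secant dimensions [6]. The local solution comes from the checkerboard lattice, which also underlies the cubature rules in [5].

The paper is organized as follows. Section 2 contains the lower bound $n\ge(1-o(1))S$. In Section 3 we approximate the Kronecker delta on a finite subset of $\mathbb Z^d$ by a short exponential sum. This is the core of the proof. In Section 4 we transfer the result to $F_N$. Section 5 treats real frequencies, and Section 6 gives the resulting sinc transform. All results are asymptotic, and the case of a general body in dimension $d\ge4$ with complex frequencies remains open.

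## 2 Lower bound by the Shannon number

We begin with the lower bound, which follows Landau's trace argument [12]. The notation introduced here is needed again in Section 5.

Put $\Omega_N:=N\Omega$. For $\xi\in\mathbb R^d$ let
$$e_\xi(a):=|D|^{-1/2}\,\mathrm e^{-2\pi\mathrm i\,\xi\cdot a},\qquad \phi(\xi):=|\langle e_\xi,e_0\rangle|^2 ,$$
where the inner product is that of $L^2(D)$. Then $\phi$ is even and continuous, $\phi(0)=1$, and $\int\phi=1/|D|$ by Plancherel's theorem. Let $T$ be the integral operator on $L^2(D)$ with kernel $|\Omega_N|\,F_N(a-b)$, that is,
$$Tu=|D|\int_{\Omega_N}\langle u,e_\xi\rangle\,e_\xi\,\mathrm d\xi. \tag{2.1}$$

**Lemma 2.1.** *We have $0\le T\le I$, $\operatorname{tr}T=S$, and $\operatorname{tr}(T-T^2)=o(S)$.*

*Proof.* The first two claims follow from (2.1) and Plancherel's theorem. Moreover,
$$\operatorname{tr}T^2=|D|^2\int_{\mathbb R^d}\phi(\xi)\,|\Omega_N\cap(\Omega_N+\xi)|\,\mathrm d\xi .$$
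Since $|\Omega_N\cap(\Omega_N+\xi)|/|\Omega_N|\to1$ for each $\xi$, dominated convergence gives $\operatorname{tr}T^2=(1+o(1))S$. ∎

**Theorem 2.2.** *Let $d\ge1$ and $\varepsilon=o(N^{-d/2})$. If $p_j,q_j\in L^2(D)$ satisfy*
$$\Big|F_N(a-b)-\sum_{j=1}^np_j(a)\,q_j(b)\Big|\le\varepsilon,\qquad a,b\in D,$$
*then $n\ge(1-o(1))S$. In particular, $n_{\mathbb R}\ge n_{\mathbb C}\ge(1-o(1))S$.*

*Proof.* Let $Z$ be the operator with kernel $|\Omega_N|\sum_jp_j(a)q_j(b)$. In the Hilbert–Schmidt norm,
$$\|T-Z\|_{\rm HS}^2\le\varepsilon^2S^2=o(S). \tag{2.2}$$
The orthogonal projection $P$ onto the range of $Z$ has rank at most $n$. Hence
$$\operatorname{tr}T^2=\|PT\|_{\rm HS}^2+\|(I-P)(T-Z)\|_{\rm HS}^2\le n+o(S),$$
and Lemma 2.1 gives the claim. ∎

## 3 Exponential sums on a lattice

Next we solve a finite problem in which neither $\Omega$ nor $N$ occurs. After an explicit example and a lemma on a single cell, we obtain the main result of this section in Theorem 3.4.

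**Definition 3.1.** Let $X\subset\mathbb R^d$ be finite with $0\in X$. A *$\delta$-family of length $r$ on $X$* is a family of exponential sums
$$f_t(k)=\sum_{j=1}^r\gamma_j(t)\,\mathrm e^{-2\pi\mathrm i\,v_j(t)\cdot k},\qquad \gamma_j(t)\in\mathbb C,\quad v_j(t)\in\mathbb C^d,$$
defined for all sufficiently small $t>0$, such that for some constant $A$,
$$\max_{k\in X}|f_t(k)-\delta_{k,0}|\le At,\qquad|\gamma_j(t)|\le t^{-A},\qquad|\operatorname{Im}v_j(t)|\le A\log(1/t).$$

**Example 3.2.** Let $X=\{k\in\mathbb Z^2:|k|\le M\}$ with $M\in\mathbb N$. For $j=0,\dots,M$ put
$$\rho_j:=\big\lfloor\sqrt{M^2-j^2}\big\rfloor+1,\qquad t_j:=t^{2^j},\qquad\gamma_j:=\prod_{l\ne j}(1-t_l/t_j)^{-1},$$
and consider
$$f_t(k):=\sum_{j=0}^M\gamma_j\,t_j^{k_2}\,\mathbf 1_{\rho_j\mathbb Z}(k_1).$$
The indicator function of $\rho_j\mathbb Z$ is a sum of $\rho_j$ exponentials. So $f_t$ has $\sum_j\rho_j=\frac\pi4M^2+\mathcal O(M)$ terms, asymptotically one quarter of the number of points of $X$.

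Lagrange interpolation at the nodes $1/t_j$ shows that $f_t(0,k_2)=\delta_{k_2,0}$ for $-M\le k_2\le0$. Further, $\gamma_j=\mathcal O(t\,t_j^{\,j-1})$, so that $\gamma_jt_j^{k_2}=\mathcal O(t)$ whenever $k_2>-j$. This settles the points $(0,k_2)$ with $k_2\ge1$. If $k\in X$ and $k_1\ne0$, then the $j$th summand can be nonzero only for $|k_1|\ge\rho_j$, which forces $|k_2|<j$. Thus $f_t$ is a $\delta$-family on $X$. □

This example depends on the rows of the disk being intervals, and its proof does not carry over to the ball. For the general case we cut $\mathbb Z^d$ into cubes. On each cube we use an exponential sum that vanishes there but can be perturbed to take any small values.

Let $m\ge2$ be an integer and put
$$Q:=\{1-m,\dots,m-1\}^d,\qquad\Lambda_m:=\{mk:\ k\in\mathbb Z^d,\ k_1+\dots+k_d\text{ even}\}.$$
The lattice $\Lambda_m$ has index $2m^d$ in $\mathbb Z^d$. Let $\Gamma$ be the set of the $2m^d$ points $z\in(\mathbb C\setminus\{0\})^d$ with $z^\lambda=1$ for all $\lambda\in\Lambda_m$. For a parameter vector $p=(\alpha_z,\beta_z)_{z\in\Gamma}$ with $\alpha_z\in\mathbb C$ and $\beta_z\in\mathbb C^d$, we define
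$$g(k;p):=\sum_{z\in\Gamma}z_1^{-m}\,z^k\,\exp(\alpha_z+\beta_z\cdot k),\qquad k\in\mathbb Z^d .$$

**Lemma 3.3.** *Let $d\le3$. Then $g(k;0)=0$ for all $k\in Q$, and the derivative of the map $p\mapsto(g(k;p))_{k\in Q}$ at $p=0$ is surjective onto $\mathbb C^Q$.*

*Proof.* By the orthogonality of characters, $g(\cdot\,;0)$ is supported on the coset $(m,0,\dots,0)+\Lambda_m$. This coset lies in $m\mathbb Z^d\setminus\{0\}$ and therefore misses $Q$.

The derivative maps $p$ to the function
$$k\mapsto\alpha(k)+\beta(k)\cdot k,\qquad\alpha(k):=\sum_{z\in\Gamma}z_1^{-m}\alpha_zz^k,\quad\beta(k):=\sum_{z\in\Gamma}z_1^{-m}\beta_zz^k .$$
By discrete Fourier inversion, $\alpha$ and $\beta$ range over all $\Lambda_m$-periodic functions with values in $\mathbb C$ and $\mathbb C^d$. Hence we may prescribe an arbitrary affine function on each coset of $\Lambda_m$. It remains to show that each coset meets $Q$ in an affinely independent set.

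Each side of $Q$ contains at most two integers of a given residue class modulo $m$, and these differ by $m$. So the intersection lies in a translate of $m\{0,1\}^d$, and it contains only vertices of one parity. The vertices of one parity form a point for $d=1$, a segment for $d=2$, and a regular tetrahedron for $d=3$. ∎

With $L:=2m-1$, the *cells* $Q_c:=Lc+Q$, $c\in\mathbb Z^d$, form a partition of $\mathbb Z^d$.

**Theorem 3.4.** *Let $d\le3$ and $m\ge2$, and let $X\subset\mathbb Z^d$ be finite with $0\in X$. If $J$ cells meet the set $X^-:=\{k\in X:k_1\le0\}$, then there is a $\delta$-family of length $2m^dJ$ on $X$.*

*Proof.* Let $\mathcal C$ be the set of all $c$ for which $Q_c$ meets $X^-$, and let $P:=\bigcup_{c\in\mathcal C}Q_c$. We introduce the integer-valued functions
$$\theta_c(k):=|k-Lc|^2-|k|^2=L^2|c|^2-2L\,c\cdot k,\qquad\theta(k):=\min_{c\in\mathcal C}\theta_c(k).$$
Each $\theta_c$ is affine. For $k\in Q_c$ the point $Lc$ is the unique nearest point of $L\mathbb Z^d$, because $m-1<L/2$. Therefore
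$$\theta_c(k)=\theta(k),\qquad\theta_{c'}(k)\ge\theta(k)+1\qquad(c\in\mathcal C,\ k\in Q_c,\ c'\ne c). \tag{3.1}$$
In particular, $\theta(0)=0$.

Each cell receives its own parameter vector $p_c$. For $p=(p_c)_{c\in\mathcal C}$, $t\in\mathbb C$ and $k\in\mathbb Z^d$ we set
$$G(k;p,t):=\sum_{c\in\mathcal C}t^{\theta_c(k)-\theta(k)}\,g(k-Lc;p_c).$$
All exponents of $t$ are nonnegative integers, so $G$ is holomorphic in $(p,t)$. By (3.1), the cells decouple at $t=0$:
$$G(k;p,0)=g(k-Lc;p_c),\qquad k\in Q_c,\quad c\in\mathcal C .$$
By Lemma 3.3, the vector $(G(k;p,t))_{k\in P}$ vanishes at $(p,t)=(0,0)$, and its derivative with respect to $p$ is surjective there. We restrict $p$ to a subspace on which this derivative is bijective. Then the implicit function theorem yields a holomorphic function $p(t)$ near $t=0$ with $p(0)=0$ and
$$G(k;p(t),t)=t\,\delta_{k,0},\qquad k\in P. \tag{3.2}$$

Let $B:=2+\max_{k\in X}|\theta(k)|$. For small $t>0$ we define
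$$f_t(k):=t^{\theta(k)-1+Bk_1}\,G(k;p(t),t)=\sum_{c\in\mathcal C}t^{\theta_c(k)-1+Bk_1}\,g(k-Lc;p_c(t)).$$
Since the exponents in the last sum are affine in $k$, this is an exponential sum with $2m^dJ$ terms. Its coefficients are $\mathcal O(1/t)$, and the imaginary parts of its frequencies are $\mathcal O(\log(1/t))$.

For $k\in P$, equation (3.2) and $\theta(0)=0$ give $f_t(k)=\delta_{k,0}$. For $k\in X\setminus P$ we have $k_1\ge1$, and hence $\theta(k)-1+Bk_1\ge1$. As $G(k;p(t),t)$ stays bounded for $t\to0$, it follows that $f_t(k)=\mathcal O(t)$. ∎

Two savings occur in this proof. One half of $X$ needs no cells, and a cell with $(2m-1)^d$ points needs only $2m^d$ terms. Together they give the factor $2^{-d}$.

**Corollary 3.5.** *Let $d\le3$ and $\eta>0$, and let $U=-U$ be a nonempty bounded open convex set. Then there are a lattice $\Lambda$ and a $\delta$-family of length $r$ on $\Lambda\cap U$ with*
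$$r\det\Lambda\le(1+\eta)\,2^{-d}|U| .$$

*Proof.* We apply Theorem 3.4 to $X=\mathbb Z^d\cap MU$ and rescale to $\Lambda=M^{-1}\mathbb Z^d$. Let $U^-:=\{x\in U:x_1\le0\}$. The disjoint cubes $Lc+[-\frac L2,\frac L2)^d$, $c\in\mathcal C$, lie in $MU^-+[-L,L]^d$. For fixed $m$ and $M\to\infty$, this gives $JL^d\le(\frac12|U|+o(1))M^d$. Thus
$$r\det\Lambda=2m^dJM^{-d}\le\Big(\frac m{2m-1}\Big)^d|U|+o(1).$$
We choose first $m$ and then $M$ sufficiently large. ∎

## 4 Approximation of sinc functions with complex frequencies

We now turn a $\delta$-family into an approximation of $F_N$. As in Ewald summation, we split the kernel into a near part and a far part by a window function. The two lemmas of this section hold for all $d\ge1$.

For compactly supported $u$ we write $\hat u(\zeta):=\int u(x)\,\mathrm e^{2\pi\mathrm i\,\zeta\cdot x}\,\mathrm dx$, $\zeta\in\mathbb C^d$. For an integer $q\ge d+1$, let $\omega$ be the convolution of $\mathbf 1_{[-2,2]}$ with $q$ copies of $\frac q2\mathbf 1_{[-1/q,1/q]}$. For $s>0$ we use the spline window
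$$\chi_s(x):=\prod_{i=1}^d\omega(x_i/s).$$
It satisfies $0\le\chi_s\le1$, equals $1$ on $[-s,s]^d$, and vanishes outside $[-3s,3s]^d$.

**Lemma 4.1.** *For every $s>0$ and every lattice $\Lambda'$ there is a constant $C$ such that for all $q\ge d+1$ and $\xi_0,y\in\mathbb R^d$,*
$$\sum_{\substack{\xi\in\xi_0+\Lambda'\\|\xi|_\infty>q/s}}|\hat\chi_s(\xi+\mathrm iy)|\le C\,\mathrm e^{-q+6\pi s|y|_1},\qquad\int_{|\xi|_\infty>q/s}|\hat\chi_s(\xi)|\,\mathrm d\xi\le C\,\mathrm e^{-q}.$$

*Proof.* We have
$$\hat\omega(\zeta)=\frac{\sin4\pi\zeta}{\pi\zeta}\Big(\frac{\sin(2\pi\zeta/q)}{2\pi\zeta/q}\Big)^q .$$
From $|\sin w/w|\le\mathrm e^{|\operatorname{Im}w|}\min\{1,1/|\operatorname{Re}w|\}$ we obtain
$$|\hat\chi_s(\xi+\mathrm iy)|\le(4s)^d\,\mathrm e^{6\pi s|y|_1}\Big(\frac q{2\pi s|\xi|_\infty}\Big)^q .$$
On the shell $2^jq/s<|\xi|_\infty\le2^{j+1}q/s$, the last factor is at most $(2\pi2^j)^{-q}$. The volume of this shell and its number of points of $\xi_0+\Lambda'$ are $\mathcal O(2^{jd}q^d)$. We sum over $j\ge0$ and use $q^d(2\pi)^{-q}=\mathcal O(\mathrm e^{-q})$. ∎

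**Lemma 4.2.** *Let $U\supset K$ be bounded and open, let $\Lambda$ be a lattice, and let $f_t$ be a $\delta$-family of length $r$ on $\Lambda\cap U$. Assume (1.3). Then there is a constant $A_1$ such that, for all large $N$, the estimate (1.2) holds for an exponential sum with*
$$n\le(r\det\Lambda+o(1))\,|\Omega_N|$$
*and*
$$\sum_{j=1}^n|w_j|\le\varepsilon^{-A_1},\qquad\operatorname{dist}(\operatorname{Re}\zeta_j,\Omega_N)+|\operatorname{Im}\zeta_j|\le A_1\log(1/\varepsilon). \tag{4.1}$$
*Each $\operatorname{Im}\zeta_j$ is either zero or one of the $r$ vectors $\operatorname{Im}v_l(t)$, for a single value of $t$.*

*Proof.* In this proof, $C$ denotes constants independent of $N$, $t$ and $q$. Choose $0<s_0<s_1$ with $K+[-3s_0,3s_0]^d\subset U$ and $K\subset[-s_1,s_1]^d$. Put
$$\psi_1:=\chi_{s_0},\qquad\psi_2:=\chi_{s_1}-\chi_{s_0},\qquad G_i:=F_N\psi_i,\qquad\rho:=q/s_0 .$$
Then $F_N=G_1+G_2$ on $K$, and
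$$\hat G_i(\zeta)=\frac1{|\Omega_N|}\int_{\Omega_N}\hat\psi_i(\zeta-\xi)\,\mathrm d\xi. \tag{4.2}$$
For $v\in\mathbb C^d$, Poisson summation for the function $G_i(x)\,\mathrm e^{2\pi\mathrm iv\cdot x}$ gives
$$\sum_{\lambda\in\Lambda}\mathrm e^{-2\pi\mathrm i\,v\cdot\lambda}\,G_i(x-\lambda)=\frac1{\det\Lambda}\sum_{\zeta\in v+\Lambda^*}\hat G_i(\zeta)\,\mathrm e^{-2\pi\mathrm i\,\zeta\cdot x}, \tag{4.3}$$
where $\Lambda^*$ is the dual lattice. The same formula holds for any other lattice. Distances below are taken in the maximum norm.

*The near part.* If $x\in K$ and $G_1(x-\lambda)\ne0$, then $\lambda\in U$. Since $|G_1|\le1$, we have
$$\Big|G_1(x)-\sum_{\lambda\in\Lambda}f_t(\lambda)\,G_1(x-\lambda)\Big|\le Ct,\qquad x\in K .$$
By (4.3), the sum on the left consists of $r$ exponential series with frequencies in $v_l(t)+\Lambda^*$. We keep the frequencies with $\operatorname{dist}(\operatorname{Re}\zeta,\Omega_N)\le\rho$. By (4.2) and Lemma 4.1, the discarded values $|\hat G_1(\zeta)|$ of the $l$th series add up to at most $C\,\mathrm e^{-q+C|\operatorname{Im}v_l(t)|}$. The bounds in Definition 3.1 then show that the truncation error on $K$ is at most $Ct^{-C}\mathrm e^{-q}$.

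*The far part.* Let $\Lambda_0:=5s_1\mathbb Z^d$. For $x\in K$ and $\lambda\in\Lambda_0\setminus\{0\}$ we have $G_2(x-\lambda)=0$. So (4.3), with $\Lambda_0$ and $v=0$, expands $G_2$ on $K$ into a series with real frequencies $\zeta\in\Lambda_0^*$. We keep those with $\operatorname{dist}(\zeta,\partial\Omega_N)\le\rho$. For every other $\zeta$, the cube $\zeta+[-\rho,\rho]^d$ lies either outside or inside $\Omega_N$.

The frequencies of the first kind contribute at most $C\mathrm e^{-q}$, by (4.2) and Lemma 4.1. For those of the second kind we use $\int\hat\psi_2=\psi_2(0)=0$, which gives
$$|\hat G_2(\zeta)|=\frac1{|\Omega_N|}\Big|\int_{\mathbb R^d\setminus\Omega_N}\hat\psi_2(\zeta-\xi)\,\mathrm d\xi\Big|\le\frac{C\mathrm e^{-q}}{|\Omega_N|}.$$
There are $\mathcal O(|\Omega_N|)$ such frequencies, so they also contribute at most $C\mathrm e^{-q}$.

*Choice of parameters.* The total error is at most $Ct+Ct^{-C}\mathrm e^{-q}$. It is at most $\varepsilon$ for $t=\varepsilon/C_1$ and $q=\lceil C_2\log(1/\varepsilon)\rceil$ with sufficiently large constants $C_1$ and $C_2$. By (1.3), we then have $\rho=o(N)$.

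Since $|\partial\Omega|=0$, an $o(N)$-neighborhood of $\Omega_N$ has volume $(1+o(1))|\Omega_N|$, and an $o(N)$-neighborhood of $\partial\Omega_N$ has volume $o(N^d)$. Hence each of the $r$ near series keeps at most $(\det\Lambda+o(1))|\Omega_N|$ terms, and the far series keeps $o(N^d)$ terms. Finally, (4.1) follows from Definition 3.1, the bound $|\hat G_i(\zeta)|\le C\mathrm e^{C|\operatorname{Im}\zeta|}$, and $n=\mathcal O(N^d)=\mathcal O(\varepsilon^{-2})$. ∎

These results combine to give our main theorem.

**Theorem 4.3.** *Let $d\le3$, let $\Omega\subset\mathbb R^d$ be bounded and measurable with $|\Omega|>0$ and $|\partial\Omega|=0$, and let $K=-K$ be a convex body. If $\varepsilon$ satisfies (1.3), then*
$$\lim_{N\to\infty}\frac{n_{\mathbb C}(N,\varepsilon)}{2^{-d}|K|\,|\Omega|\,N^d}=1 .$$
*More precisely, for each $\eta>0$ there are constants $A_1$ and $r$ with the following property. For all large $N$, some exponential sum with $n\le(1+\eta)S$ terms satisfies (1.2) and (4.1), and the imaginary parts of its frequencies take at most $r+1$ values.*

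*Proof.* Let $\eta'>0$ and let $U$ be the interior of $(1+\eta')K$. Corollary 3.5 provides a $\delta$-family with $r\det\Lambda\le(1+\eta')^{d+1}|D|$. By Lemma 4.2, we obtain a sum with
$$n\le\big((1+\eta')^{d+1}+o(1)\big)S .$$
For small $\eta'$ this proves the second assertion. Together with Theorem 2.2, it implies the first. ∎

**Remark 4.4.** A tensor product of $\delta$-families is a $\delta$-family on the product set, and both the lengths and the determinants multiply. Hence Theorem 4.3 holds in any dimension if $K$ is a Cartesian product of origin-symmetric convex bodies of dimension at most three. An example is a space-time cylinder in $\mathbb R^4$. For general $K$ and $d\ge4$, the proof of Lemma 3.3 fails, because $2^{d-1}>d+1$ points cannot be affinely independent.

## 5 Exponential sums with real frequencies

In this section $d\ge1$ is arbitrary. We use two known results on a convex body $D\subset\mathbb R^d$.

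- If $L^2(D)$ has an orthogonal basis of exponentials with real frequencies, then $D$ tiles $\mathbb R^d$ by translations. This was conjectured by Fuglede [8] and proved for convex bodies by Lev and Matolcsi [14].
- If $D$ tiles by translations, then it also tiles by a lattice. This is the theorem of Venkov and McMullen [15].

Since the coefficients $w_j$ are unrestricted, we have no a priori frame bounds. The following lemma shows that a sum of nearly minimal length nevertheless contains a large, nearly orthogonal subsystem. We abbreviate $e_j:=e_{\zeta_j}$.

**Lemma 5.1.** *Let $\varepsilon=o(N^{-d/2})$. Suppose that, along a sequence $N\to\infty$, the estimate (1.2) holds with real frequencies and $n\le(1+o(1))S$. Then there are index sets $\mathcal J=\mathcal J_N$ with $(1+o(1))S$ elements such that*
$$\max_{j,l\in\mathcal J,\ j\ne l}|\langle e_j,e_l\rangle|\to0,\qquad\min_{j\in\mathcal J}\langle Te_j,e_j\rangle\to1 .$$

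*Proof. Step 1: Almost all coefficients have positive real part.* The operator $Z=S\sum_jw_j\langle\cdot,e_j\rangle e_j$ satisfies (2.2). Since $T$ is self-adjoint, (2.2) remains true if we replace each $w_j$ by its real part. We do so and write $Z=Z_+-Z_-$, where $Z_+$ and $Z_-$ collect the $n_+$ positive and the $n_-$ negative coefficients. Both operators are positive semidefinite.

Let $\Pi$ be the spectral projection of $T$ for the interval $[\frac12,1]$. For $\mu\in[0,1]$ we have
$$\min\{\mu,1-\mu\}^2\le\mu(1-\mu),\qquad\min\{\mu,1-\mu\}\le2\mu(1-\mu).$$
So Lemma 2.1 and (2.2) yield
$$\|Z-\Pi\|_{\rm HS}^2=o(S),\qquad\operatorname{rank}\Pi=S+o(S),\qquad\operatorname{tr}\big((I-T)\Pi\big)=o(S). \tag{5.1}$$
Choose positive numbers $\gamma=\gamma_N\to0$ with $\|Z-\Pi\|_{\rm HS}^2=o(\gamma^2S)$. By the spectral theorem, there is a closed subspace $V_0$ of codimension $o(S)$ on which $\|(Z-\Pi)u\|\le\gamma\|u\|$. On $V_0\cap\operatorname{ran}\Pi$, the quadratic form of $Z$, and hence that of $Z_+$, is positive definite. Therefore $n_+=S+o(S)$ and $n_-=o(S)$.

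*Step 2: A bounded sampling operator.* Define $R:L^2(D)\to\mathbb C^{n_+}$ by
$$(Ru)_j:=\sqrt{Sw_j}\,\langle u,e_j\rangle\qquad(w_j>0),$$
so that $R^*R=Z_+$. Consider the mutually orthogonal subspaces
$$V:=V_0\cap\ker Z_-\cap\operatorname{ran}\Pi,\qquad V':=V_0\cap\ker Z_-\cap\ker\Pi .$$
Then $\dim V=S+o(S)$, and $V\oplus V'$ has codimension $\nu=o(S)$. Moreover,
$$\big|\,\|Ru\|^2-\|u\|^2\big|\le\gamma\|u\|^2\quad(u\in V),\qquad\|Ru\|^2\le\gamma\|u\|^2\quad(u\in V').$$
Let $W:=RP_V$, where $P_V$ is the orthogonal projection onto $V$. For large $N$ we have $\|W\|^2\le2$, and
$$\|(R-W)u\|\le\sqrt\gamma\,\|u\|,\qquad u\in V\oplus V'. \tag{5.2}$$

Write $(Wu)_j=\langle u,u_j\rangle$ with $u_j\in V$. The Gram matrix $WW^*$ has $\dim V$ eigenvalues in $[1-\gamma,1+\gamma]$, and its remaining $o(S)$ eigenvalues vanish. Hence
$$\sum_{j,l}|\langle u_j,u_l\rangle-\delta_{j,l}|^2=o(S). \tag{5.3}$$
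From $W=W\Pi$ and (5.1) we also obtain
$$\sum_j\langle(I-T)u_j,u_j\rangle=\|W(I-T)^{1/2}\Pi\|_{\rm HS}^2\le2\operatorname{tr}\big((I-T)\Pi\big)=o(S). \tag{5.4}$$

*Step 3: The functions $u_j$ are close to exponentials.* For $y\in K$ put $D_y:=D\cap(D-y)$. The translation $\tau_yu:=u(\cdot-y)$ maps $L^2(D_y)$ isometrically into $L^2(D)$. On $L^2(D_y)$ we have
$$R\,\tau_y=M_yR,\qquad M_y:=\operatorname{diag}\big(\mathrm e^{2\pi\mathrm i\,\zeta_j\cdot y}\big).$$
The matrix $M_y$ is unitary, because the frequencies are real.

Consider the operator $Y_y:=W\tau_y-M_yW$ on $L^2(D_y)$. It has norm at most $3$ and rank at most $n$. The functions $u$ for which both $u$ and $\tau_yu$ lie in $V\oplus V'$ form a subspace of codimension at most $2\nu$. By (5.2), the norm of $Y_y$ on this subspace is at most $2\sqrt\gamma$. Thus, uniformly in $y$,
$$\|Y_y\|_{\rm HS}^2\le18\nu+4\gamma n=o(S).$$
With $\tilde u_j(a):=u_j(a)\,\mathrm e^{2\pi\mathrm i\,\zeta_j\cdot a}$, the left-hand side equals
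$$\sum_j\int_{D_y}|\tilde u_j(a+y)-\tilde u_j(a)|^2\,\mathrm da .$$
Integration over $y\in K$ gives
$$\sum_j\int_D\int_D|\tilde u_j(a)-\tilde u_j(b)|^2\,\mathrm da\,\mathrm db=o(S).$$
Each double integral is $2|D|$ times the squared $L^2$ distance of $\tilde u_j$ from the constants. Consequently,
$$\sum_j\|u_j-\langle u_j,e_j\rangle e_j\|^2=o(S). \tag{5.5}$$

*Step 4: Selection of indices.* Choose positive numbers $\sigma=\sigma_N\to0$ such that the three sums (5.3)–(5.5) add up to at most $\sigma^2S$. Let $\mathcal J$ be the set of those $j$ whose total contribution to these sums is at most $\sigma$. At most $\sigma S$ of the $n_+$ indices are excluded.

Uniformly for $j\in\mathcal J$, we have $\|u_j\|\to1$ by (5.3). By (5.5), the function $u_j$ then differs by $o(1)$ from a unimodular multiple of $e_j$. Now the first assertion follows from (5.3) and the second from (5.4). ∎

**Theorem 5.2.** *Let $d\ge1$, let $\Omega$ be bounded and measurable with $|\Omega|>0$ and $|\partial\Omega|=0$, let $D=-D$ be a convex body, and assume (1.3). If $D$ tiles $\mathbb R^d$ by translations, then $n_{\mathbb R}(N,\varepsilon)=(1+o(1))S$. Otherwise,*
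$$\liminf_{N\to\infty}\frac{n_{\mathbb R}(N,\varepsilon)}S>1 .$$

*Proof.* If $D$ tiles, then it tiles by a lattice $\Lambda$. This lattice has determinant $|D|$, and its only point in the interior of $K$ is $0$. For $\eta>0$, the constant function $f_t=1$ is therefore a $\delta$-family of length one on $(1+\eta)(\Lambda\cap\operatorname{int}K)$. Lemma 4.2 gives $n_{\mathbb R}\le((1+\eta)^d+o(1))S$, and Theorem 2.2 gives the matching lower bound.

Conversely, suppose that $n_{\mathbb R}\le(1+o(1))S$ along a sequence. Take the sets $\mathcal J$ from Lemma 5.1 and put
$$\Phi_N(\xi):=\sum_{j\in\mathcal J}\phi(\xi-\zeta_j).$$
By (2.1),
$$\int_{\Omega_N}\Phi_N=\frac1{|D|}\sum_{j\in\mathcal J}\langle Te_j,e_j\rangle=(1+o(1))\,|\Omega_N| .$$
Let $B$ be the unit ball. We average $\int_{\xi+B}\Phi_N$ over $\xi\in\Omega_N+B$ and use $|\Omega_N+B|=(1+o(1))|\Omega_N|$. This gives points $\xi_N$ with
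$$\int_{\xi_N+B}\Phi_N\ge(1-o(1))\,|B|. \tag{5.6}$$

Put $\Sigma_N:=\{\zeta_j-\xi_N:j\in\mathcal J\}$. By Lemma 5.1, the function $\phi$ tends to zero uniformly on the differences $\zeta_j-\zeta_l$ with $j\ne l$ in $\mathcal J$. Since $\phi$ is continuous and $\phi(0)=1$, the sets $\Sigma_N$ are uniformly separated for large $N$. A subsequence therefore converges locally to a separated set $\Sigma$, and the system $(e_\zeta)_{\zeta\in\Sigma}$ is orthonormal.

By separation, the balls $B-\zeta$, $\zeta\in\Sigma_N$, have bounded overlap. Hence
$$\sum_{\zeta\in\Sigma_N,\ |\zeta|>\rho}\int_B\phi(\xi-\zeta)\,\mathrm d\xi\le C\int_{|\xi|>\rho-1}\phi(\xi)\,\mathrm d\xi ,$$
which tends to zero as $\rho\to\infty$, uniformly in $N$. So we may pass to the limit in (5.6) and obtain
$$\int_B\sum_{\zeta\in\Sigma}|\langle e_\xi,e_\zeta\rangle|^2\,\mathrm d\xi\ge|B| .$$
By Bessel's inequality, the integrand is at most $1$. Thus it equals $1$ for almost all $\xi\in B$, and for these $\xi$ the function $e_\xi$ lies in the closed span of the system.

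A function in $L^2(D)$ that is orthogonal to the system therefore has an entire Fourier transform vanishing almost everywhere on $B$. Such a function is zero. Hence the system is an orthonormal basis, and $D$ tiles by [14]. ∎

In the plane, the only convex translational tiles are the parallelograms and the centrally symmetric hexagons. For all other origin-symmetric convex domains, and for all such non-tiles in $\mathbb R^3$, Theorems 4.3 and 5.2 show that complex frequencies save a fixed fraction of the terms.

## 6 Discrete sinc transform

We conclude with the application to (1.1). The imaginary parts in Theorem 4.3 take only a bounded number of values, so they can be absorbed into diagonal scalings. Only transforms with real frequencies are then required.

**Algorithm 6.1 (Fast sinc transform for $d\le3$).**

*Input*: bandwidth $N$, accuracy $\varepsilon$, parameter $\eta>0$, coefficients $c_k\in\mathbb C$, and points $a_k,b_\ell\in D$.

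0. Precompute the exponential sum of Theorem 4.3. Group its terms by the value $y=\operatorname{Im}\zeta_j$.

1. For each group, compute by an NNFFT approximate values $\tilde g_j$ of
$$g_j:=\sum_k\big(c_k\,\mathrm e^{-2\pi y\cdot a_k}\big)\,\mathrm e^{2\pi\mathrm i\operatorname{Re}\zeta_j\cdot a_k}.$$

2. Form the products $\alpha_j:=w_j\tilde g_j$.

3. For each group, evaluate $\sum_j\alpha_j\,\mathrm e^{-2\pi\mathrm i\operatorname{Re}\zeta_j\cdot b_\ell}$ by an NNFFT and multiply the result by $\mathrm e^{2\pi y\cdot b_\ell}$. Add the results of all groups to obtain $\tilde h_\ell$.

*Output*: approximate values $\tilde h_\ell$ of $h(b_\ell)$.

The error analysis is parallel to the univariate one in [11, Section 6].

**Theorem 6.2.** *Let the assumptions of Theorem 4.3 hold, let $\eta>0$ be fixed, and let $N$ be large. Suppose that the maximum error of each NNFFT is at most $E\le1$ times the $\ell^1$ norm of its input. Then, in exact arithmetic,*
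$$\max_\ell|h(b_\ell)-\tilde h_\ell|\le\big(\varepsilon+3E\,\varepsilon^{-A_2}\big)\sum_k|c_k| ,$$
*where $A_2$ is independent of $N$ and $\varepsilon$.*

*Proof.* Put $\|c\|_1:=\sum_k|c_k|$ and $\kappa_j:=\max_{a\in D}\mathrm e^{2\pi|\operatorname{Im}\zeta_j\cdot a|}$. By (4.1), we have $\sum_j|w_j|\kappa_j^2\le\varepsilon^{-A_2}$ for a constant $A_2$. With exact transforms, the error would be at most $\varepsilon\|c\|_1$ by (1.2).

Step 1 gives $|g_j-\tilde g_j|\le E\kappa_j\|c\|_1$ and $|\tilde g_j|\le2\kappa_j\|c\|_1$. The first of these errors changes the output by at most $E\sum_j|w_j|\kappa_j^2\,\|c\|_1$. Step 3 adds an error of at most
$$E\sum_j\kappa_j|\alpha_j|\le2E\sum_j|w_j|\kappa_j^2\,\|c\|_1 .$$
Adding the three contributions proves the claim. ∎

Thus it suffices to run the NNFFTs with a constant multiple of the desired number of digits. Step 2 uses at most $(1+\eta)S$ intermediate values. By Theorem 2.2, no separated expansion of the kernel on $D\times D$ with the same accuracy can use fewer than $(1-o(1))S$.

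The optimality concerns this length and not the total number of arithmetic operations. Our constants $r$, $A_1$ and $A_2$ depend on $\eta$ and are large, and we have not tested the construction numerically.
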